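# Path Lengths Give Short Refutations for One Negative and Few Positive Reachability Constraints on Symmetric Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The length-bound reachability constraint (LBRC) of Quesada and Brown has a shortest-path variable for every pair of vertices. We ask what these variables offer a learning solver when the problem has no length bounds. We prove that, for each fixed $k$, every unsatisfiable instance with $k$ positive constraints and one negative constraint on a symmetric planar graph has a polynomial-size resolution refutation from the unit-cost LBRC clauses. The graph may have arbitrarily large treewidth, and no polynomial works for all $k$ unless NP = coNP. We also give instances in this class with $k=2$ on which two alternatives take $2^{\Omega(n)}$ steps, where $n$ is the number of vertices. The first is learning on the Dreachable model, extended with dominators but no further variables. The second is search on the edge variables of LBRC without learning. Both lower bounds allow complete propagation for each source vertex.

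**2012 ACM Subject Classification** Theory of computation → Constraint and logic programming; Theory of computation → Proof complexity

**Keywords and phrases** Reachability Constraints, Nogood Learning, Resolution, Planar Graphs

## 1 Introduction

When roads or corridors are opened for some journeys and closed to others, the requirements may conflict. Two routes that have to cross, for example, let a traveller switch from one to the other and reach a forbidden location. A solver must then prove that no configuration works. This can be hard even when the reason is simple, because the crossing could be anywhere.

Quesada and Brown [14] model such problems with positive and negative reachability constraints. Their LBRC model maintains the distances between all pairs of vertices in order to express bounds on path lengths. Their experiments use planar road networks in which each road is available in both directions, and they find that a single negative constraint already gives difficult instances. They also suggest that nogood learning and restarts would increase the advantage of their model over one based on *Dreachable* [4].

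We ask whether the length variables make unsatisfiability easier to prove, even when no lengths are bounded. On symmetric planar graphs with one negative constraint they do. For any fixed number of positive constraints, every unsatisfiable instance has a polynomial-size resolution refutation in LBRC (Theorem 2). With just two positive constraints, the Dreachable model can require exponential size (Theorem 15), and so can search on the edge variables of LBRC without learning (Theorem 16).

The reason is that lengths let a single nogood speak about paths inside a region. If $y$ is at distance $d$ from $z$, and every vertex of a set $X$ is further than $d$ from $z$, then some path from $z$ to $y$ avoids $X$. This hypothesis is a conjunction of literals, however large $X$ is. We show that such conjunctions can be updated as $X$ grows, and that a bounded number of them is enough to carry a contradiction across a planar graph.

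After discussing related work, we define the clauses and state the upper bound. We prove it in two parts, one about path lengths and one about planarity, and we end with the lower bounds.

## 2 Related Work

The closest results concern the grid st-connectivity principle, which says that two paths joining opposite corners of a grid must meet. It is an instance of our problem with two positive constraints. Buss [1] gave polynomial-size $\mathrm{TC}^0$-Frege proofs, and polynomial-size resolution proofs for grids of bounded width. Nguyen and Cook [10] gave polynomial-size bounded-depth Frege proofs for all grids when the paths are encoded as sequences. They scan the grid and reason about segments of a curve, and our sweep is similar in spirit. Our encoding is different, and with it we reach resolution on all planar graphs, for any fixed number of terminals in any position. The obstruction may involve narrow passages as well as forced crossings.

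The instances we consider can be decided in polynomial time using the disjoint trees algorithm of Reed, Robertson, Schrijver and Seymour [15], and we use the irrelevant vertex theorem behind that algorithm. Tractability does not imply short refutations: the mutilated chessboard and Tseitin formulas on grids are both hard for resolution [3].

It is known that extra variables can strengthen learning in constraint programming [2], and that clausal translations without them can be very large [8]. Our results make this precise for the models of [14]. We also borrow the Prover–Adversary game [13], the description of a connection by an edge and the nearest terminals of its two ends [9], and the decomposition of a planar graph by a breadth-first tree and its dual tree [5].

## 3 Refutations of Reachability Constraints

### 3.1 Input and Output

- **Input.** A directed graph $G=(V,E)$ with $n$ vertices, a set *PRC* of $k$ positive pairs, and one negative pair $(s,t)$ with $s\ne t$. The graph is planar and *symmetric*: the reverse of every directed edge is also present. We also write $G$ for the underlying simple undirected graph.
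- **Output.** A subgraph $G'$ in which $a$ reaches $b$ for all $(a,b)\in PRC$ and $s$ does not reach $t$, or a refutation if there is none. The two directions of an edge are selected independently.

Costs do not affect satisfiability, so we give every edge cost 1.

### 3.2 The clauses of LBRC

LBRC has Boolean variables $be_{xj}$ for selecting edges and $br_{ij}$ for reachability, and a variable $pc_{ij}\in\{0,\dots,n-1,\infty\}$ for the distance from $i$ to $j$. For $i\neq j$, it defines $pc_{ij}$ as the minimum of one sum $ps_{ixj}$ for each in-neighbour $x$ of $j$. This sum is $pc_{ix}+1$ if $(x,j)$ is selected, and $\infty$ otherwise. As in lazy clause generation [11], we represent an integer $y$ by Boolean atoms $[y\le d]$.

▶ **Definition 1.** *The LBRC formula consists of the unit clauses $br_{ab}$ for $(a,b)\in PRC$, the unit clause $\neg br_{st}$, and the clauses expressing the following, for $i\ne j$, $x\in in(j)$, $l\in V$ and $1\le d\le n$:*

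$$[pc_{ii}\le0],\qquad \neg[pc_{ij}\le 0],\qquad [pc_{il}\le d-1]\Rightarrow[pc_{il}\le d] \tag{1}$$

$$[ps_{ixj}\le d]\iff be_{xj}\wedge[pc_{ix}\le d-1] \tag{2}$$

$$[pc_{ij}\le d]\iff\bigvee_{x\in in(j)}[ps_{ixj}\le d] \tag{3}$$

*Here $br_{il}$, $[pc_{il}\le n-1]$ and $[pc_{il}\le n]$ denote the same atom.*

### 3.3 Size of refutations

The size of a resolution refutation is its number of clauses.

▶ **Theorem 2.** *For every $k$ there is a constant $c_k$ with the following property. For every unsatisfiable instance with $k$ positive constraints and one negative constraint, all without length bounds, on a symmetric planar graph with $n$ vertices, the LBRC formula has a resolution refutation of size at most $n^{c_k}$.*

The proof occupies Sections 4 and 5. A clause-learning solver with restarts, an asserting learning scheme and a free choice of decisions simulates resolution with polynomial overhead [12]. Such a solver therefore has a polynomial-length run on each of these formulas. This does not say that a particular branching heuristic finds that run.

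▶ **Proposition 3.** *Unless NP = coNP, the constant $c_k$ cannot be chosen independently of $k$.*

**Proof.** Given disjoint nonempty vertex sets $A,B$ in a planar graph, it is NP-hard to decide whether they lie in two disjoint connected subgraphs [6]. Choose $s\in A$ and $t\in B$. Take the negative pair $(s,t)$ and the positive pairs $(s,a)$ and $(b,t)$ for all $a\in A$ and $b\in B$.

Two such subgraphs give a solution. Conversely, in a solution, the vertices reached from $s$ and the vertices reaching $t$ induce two such subgraphs. A uniform polynomial bound would thus put an NP-hard problem in coNP. ◀

## 4 Reasoning with Path Lengths

This section does not use planarity.

### 4.1 Basic routines

We describe refutations by a game [13]. The Prover holds a set of literals, initially empty. In each move he either forgets some literals, or queries an atom that he does not hold and the Adversary chooses its value. He wins when his literals falsify a clause. A *state* consists of these literals and any bookkeeping that his strategy uses. If a strategy with $S$ states wins every play, then negating the literals in each state gives a resolution refutation with weakening. Removing the weakening steps leaves a refutation of size at most $S$.

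When we say that the Prover *obtains* something, we mean that he either gets it or wins. He *reads* $pc_{ij}$ by querying its atoms in order, and by (1) he obtains one of its $n+1$ values. Each routine below terminates and keeps the literals held when it was called. Its intermediate states are described by its input and a constant number of additional vertices and distances.

▶ **Lemma 4.** *The Prover has routines for the following tasks.*

1. *From $0<pc_{ij}=d<\infty$, obtain a neighbour $x$ of $j$ with $pc_{ix}=d-1$ and $pc_{xj}=1$.*
2. *From values with $pc_{il}>pc_{ij}+pc_{jl}$, win.*
3. *From $0<pc_{ij}=d<\infty$, obtain a neighbour $y$ of $i$ with $pc_{iy}=1$ and $pc_{yj}=d-1$.*

**Proof.** If the Prover holds $be_{xj}$ and values with $pc_{ij}>pc_{ix}+1$, he wins by (2) and (3). Call this the *edge rule*.

For task 1, he uses (3) to find $x$ with $[ps_{ixj}\le d]$. By (2) he obtains $be_{xj}$ and $pc_{ix}\le d-1$. The edge rule and (1) give $pc_{ix}=d-1$ and $pc_{xj}=1$.

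For task 2, the right-hand side is finite and $l\neq j$, since $pc_{jj}=0$. He applies task 1 to $pc_{jl}$, obtains $x$ and $be_{xl}$, and reads $pc_{ix}$. Either the edge rule wins, or $pc_{ix}>pc_{ij}+pc_{jx}$. He repeats with $x$ in place of $l$, forgetting the previous intermediate vertex. The distance from $j$ decreases each time, so he wins.

For task 3, he starts with $y=j$ and repeatedly replaces $y$ by the vertex that task 1 gives for $pc_{iy}$. Two applications of task 2 at each step maintain $pc_{iy}+pc_{yj}=d$. He stops when $pc_{iy}=1$. ◀

Call $v$ *red* if $br_{sv}$ holds, and *blue* if $\neg br_{sv}$ holds. Define

$$\delta_{\rm red}(u,v)=pc_{uv},\qquad \delta_{\rm blue}(u,v)=pc_{vu}.$$

Lemma 4 holds for both functions $\delta_c$. By task 2, if $u$ has colour $c$ and $\delta_c(u,v)<\infty$, then the Prover obtains that $v$ has colour $c$. We use this without further comment.

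### 4.2 Certificates for paths

▶ **Definition 5.** *A* port *is a pair $(a,e)$, where $e$ is an edge at the vertex $a$. A* link *consists of two ports and a colour.*

*Fix $X\subseteq V$ and a colour $c$. A* leg *at a vertex $z$ is either trivial or a triple $(z,y,a)$. In the second case $ya$ is an edge, and the Prover holds a finite value $d=\delta_c(z,y)$ and the literals*

$$\delta_c(z,w)>d\qquad\text{for all }w\in X. \tag{4}$$

*An* $X$-certificate *consists of an edge $uv$, a leg at each of $u$ and $v$, and literals giving colour $c$ to $u$, $v$ and the vertices of the triples. The port of a leg $(u,y,a)$ is $(a,ya)$, and the port of a trivial leg at $u$ is $(u,uv)$; similarly for $v$. The certificate* certifies *the link with these two ports and colour $c$.*

For a given $X$ there are only $n^{O(1)}$ certificates. In a $V$-certificate both legs are trivial, because (4) cannot hold for $w=y$.

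▶ **Lemma 6.** *Let $x\notin X$. From an $X$-certificate for a link, the Prover can obtain $(X\cup\{x\})$-certificates either for the same link, or for two links of its colour that join its two ports to ports at $x$.*

**Proof.** Call a leg $(z,y,a)$ *spoiled* if $\delta_c(z,x)\le\delta_c(z,y)$, which the Prover tests by reading $\delta_c(z,x)$. Trivial legs are unspoiled. We need three observations.

- An unspoiled leg is a leg for $X\cup\{x\}$.
- A spoiled leg at $z$ can be replaced by a leg at $z$ for $X\cup\{x\}$ whose port is at $x$. If $z=x$, take the trivial leg. Otherwise obtain a neighbour $y'$ of $x$ with $\delta_c(z,y')=\delta_c(z,x)-1$, and take $(z,y',x)$. Its literals (4) follow by (1) from the old ones and the value of $\delta_c(z,x)$.
- A leg $(z,y,a)$ for $X$ can be *advanced* to a neighbour $z'$ of $z$. If $z=y$, take $z'=a$ with the trivial leg. Otherwise obtain $z'$ with $\delta_c(z,z')=1$ and $\delta_c(z',y)=d-1$, and take $(z',y,a)$. The Prover queries its literals (4) one at a time. If one fails, then $\delta_c(z',w)\le d-1$ and $\delta_c(z,w)>d$, and task 2 wins.

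If neither leg of the certificate is spoiled, the first observation gives the result. Otherwise, choose $z_0\in\{u,v\}$ with a spoiled leg.

Starting at $z_0$, the Prover moves to $u$ with its leg, if he is not already there, and then advances that leg repeatedly. He stops at the first vertex $z'$ whose leg is unspoiled. This happens at the latest when the leg becomes trivial. Besides the original certificate, he needs to remember only the current leg and the previous one.

The previous vertex $z$ has a spoiled leg, which he replaces as in the second observation. The edge $zz'$ and its two legs now form an $(X\cup\{x\})$-certificate. One port is at $x$, and the other is the original port on the side of $u$. The latter is clear if the leg at $z'$ is nontrivial. If it is trivial, then $(z,z')$ is $(y,a)$, or it is $(v,u)$ and the original leg at $u$ was trivial.

Repeating the walk from $z_0$ on the side of $v$ gives the second certificate. ◀

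## 5 Sweeping a Planar Graph

Lemma 6 lets the Prover enlarge $X$, but each step may double the number of links. We now find an order in which he can always discard all but a bounded number of them.

Throughout this section $G$ is connected and drawn on the sphere, and curves are polygonal. We fix a set $Z$ of *terminals* with $2\le|Z|\le 4k+2$. *Bounded* means bounded by a function of $k$.

### 5.1 Shallow faces

A partition of $Z$ is *realisable* in a graph if there are pairwise disjoint trees, one containing each class. A closed curve *splits* $Z$ if it passes through a terminal or separates two terminals. We use the following form of the irrelevant vertex theorem.

▶ **Theorem 7** ([15], based on [16]). *For every $h$ there is $g\ge1$ with the following property. Let $H$ be a plane graph, $Z$ a set of at most $h$ vertices, and $v$ a vertex outside $Z$. Suppose that every closed curve through $v$ that splits $Z$ meets $H$ more than $g$ times. Then every partition of $Z$ realisable in $H$ is realisable in $H-v$.*

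Fix $g$ for $h=4k+2$. A *barrier* is a closed curve that splits $Z$ and meets $G$ at most $g$ times. An open face of $G$ is *shallow* if some barrier visits it. By making a detour inside the face, we can put any point of a shallow face on a barrier. Every barrier lies in the closure of the union of the shallow faces.

▶ **Lemma 8.** *Suppose that the classes of a partition of $Z$ lie in pairwise disjoint connected sets, each a finite union of curves avoiding the shallow faces. Then the partition is realisable in $G$.*

**Proof.** Overlay the curves on $G$ to get a plane graph in which the partition is realisable. Subdivide each edge that is not part of $G$. The subdividing vertices lie in faces of $G$ that are not shallow, so Theorem 7 applies to them in any plane graph containing the drawing of $G$. Delete them one at a time. What remains is a subdivision of $G$ together with isolated vertices. ◀

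### 5.2 The order of the sweep

The *radial graph* $R$ has a node for each vertex of $G$ and a node inside each face. It has an edge, called a *spoke*, for each occurrence of a vertex on the boundary walk of a face. It is a connected plane multigraph. Each of its faces is a *quadrangle*, bounded by a walk of four spokes.

A node of $R$ is *marked* if it is a shallow face or a vertex incident with one. A *corner* of a plane graph is an occurrence of a node on a boundary walk of a face. It is marked if its node is.

▶ **Lemma 9.** *$R$ has a spanning tree $T$ such that, for every spoke, the path of $T$ joining its ends has at most $6g|Z|$ marked nodes.*

**Proof.** A *blocker* is a connected set of at most $2g$ nodes of $R$ that contains a terminal or separates two terminals in $R$. Given a barrier, take the faces it visits, the vertices on it, and one end of each edge whose interior it meets. These nodes form a blocker, because a path of $R$ that avoids them avoids the barrier. So every shallow face lies in a blocker.

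Choose a maximal family of disjoint blockers that includes $\{z\}$ for each terminal $z$. Every marked node is within distance $2g$ of their union. Take a spanning tree of each member, and extend these trees by breadth-first search from the union to a spanning forest of $R$. Call its trees *cells*. A path within a cell has at most $2g$ nodes in the blocker and at most two at each positive depth. It therefore has at most $6g$ marked nodes.

Contract the cells to obtain a simple graph $K$, and consider a cycle of $K$. Each cell on the cycle either contains a terminal or separates two terminals. In the second case it separates some terminal from the rest of the cycle. Distinct cells on the cycle get distinct terminals in this way, so the cycle has length at most $|Z|$.

Form $T$ by joining the cells along a spanning tree of $K$. The path of $T$ between the ends of a spoke then visits at most $|Z|$ cells, each in a single subpath. ◀

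▶ **Lemma 10.** *There are subgraphs $F_0\subset F_1\subset\dots\subset F_N=R$ such that:*

1. *$F_0$ consists of one spoke at each terminal;*
2. *$F_{j+1}$ is obtained by adding one spoke incident with a node of $F_j$;*
3. *every face of every $F_j$ has a bounded number of marked corners.*

**Proof.** The spokes outside $T$ define a spanning tree $T^*$ on the quadrangles. Root it at a quadrangle incident with a terminal. For a quadrangle $Q$, let $A_Q$ consist of its spokes and the paths of $T$ that join the ends of each. This graph is connected and meets the corresponding graph of the parent of $Q$. Process the quadrangles with parents before children, adding the missing spokes of $A_Q$ in an order that respects property 2.

By Lemma 9, the marked nodes of $F_0\cup A_Q$ have bounded total degree in that graph. So it suffices to show that each face of $F_j$ has its boundary in $F_0\cup A_Q$ for a single $Q$. This is immediate while the root is being processed, and for faces that are completed quadrangles.

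After the root is completed, the unfinished quadrangles form subtrees of $T^*$. The subtree with root $Q$ fills a disc $D_Q$, bounded by the fundamental cycle of the spoke between $Q$ and its parent. This cycle lies in both $F_j$ and $A_Q$. If $Q'$ is outside the subtree, then $A_{Q'}$ does not enter the interior of $D_Q$: a path of $T$ that entered and left it would create a cycle in $T$. Hence every face of $F_j$ inside $D_Q$ has its boundary in $F_0\cup A_Q$. ◀

Each $F_j$ contains $Z$, has no isolated nodes, and has at most $|Z|$ components.

### 5.3 Small witnesses

▶ **Definition 11.** *A* pattern *for $F_j$ is a set of links whose ports are at vertices in $F_j$, such that links with ports at the same vertex have the same colour. The edge of each port determines a corner of $F_j$.*

*A* drawing *of the pattern in $F_j$ gives each link a curve, possibly constant, that joins its two corners, otherwise avoids $F_j$, and avoids all shallow faces. Curves of different colours must be disjoint. Curves of the same colour may meet.*

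▶ **Lemma 12.** *There is a bounded number $\omega$ such that every pattern with no drawing in $F_j$ contains a pattern of at most $\omega$ links with no drawing in $F_j$.*

**Proof.** Let $\pi$ be an inclusion-minimal pattern with no drawing, and suppose it has at least two links. A link with corners in different faces has no drawing by itself, and different faces can be drawn independently. So all corners of $\pi$ belong to one face of $F_j$. Cutting along $F_j$ makes this face the interior of a compact surface $\Sigma$, a sphere with at most $|Z|$ holes. Its corners become distinct points of $\partial\Sigma$.

Fix a link $\ell_0\in\pi$. Declare *special* the marked corners, the corners of $\ell_0$, and one corner on each boundary circle. There is a bounded number of these. Between two consecutive special corners, the closed interval spanned by the other corners, if there are any, is a *side*. The nodes on a side are unmarked, so each side has a neighbourhood that avoids the shallow faces.

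On each side, group the corners used by $\pi$ into maximal runs of one colour. The closed interval spanned by a run is a *block*, and the open interval between consecutive blocks of a side is a *gap*. Each special corner used by $\pi$ is a block by itself.

*Step 1: no link has both ends in one block, and no two links join the same two blocks.*

Otherwise, remove the offending link and draw the rest, which is possible by minimality. Sufficiently close to a block, all curves have the colour of that block. So we can restore the link by running close alongside its blocks and, in the second case, following the curve of the other link. This is a contradiction.

It therefore suffices to bound the number of gaps on a side.

*Step 2: many gaps give a wide band.*

Suppose $\pi'\subseteq\pi$ has a drawing, and that its blocks on the sides, defined in the same way, are blocks of $\pi$. A *band of width $r$* is a closed disc in $\Sigma$ that meets $\partial\Sigma$ in two disjoint intervals of sides, its *ends*. It is bounded and divided into $r$ *strips* by $r+1$ disjoint arcs from one end to the other, all avoiding the drawing. Each strip must contain exactly one block of $\pi'$ at each end. By Step 1, each strip then contains exactly one link, whose curve runs between the two ends.

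We claim that there is a bounded $\gamma$ such that any interval $I$ of a side containing at least $\gamma r$ gaps of $\pi'$ contains an end of a band of width $r$.

Take a thin regular neighbourhood of the union of the red curves and red blocks. Its frontier in $\Sigma$ consists of disjoint simple arcs and closed curves that avoid the drawing. Exactly one end of an arc lies in each gap, none lies in a block, and a bounded number lie elsewhere. Consider the arcs with both ends in gaps.

None of these arcs bounds a disc together with an interval of a side. If one did, an innermost such arc would enclose no whole gap, and hence exactly one block. A link at that block would have both ends in it, contrary to Step 1.

Call two arcs *parallel* if they bound a disc together with two intervals of sides. The numbers of holes and sides are bounded, so by Euler's formula our disjoint arcs fall into a bounded number of parallel classes. For a suitable $\gamma$, there are thus $r+1$ parallel arcs whose corresponding ends lie in $I$. Every arc starting in a gap between the outermost two must also run from one end of their disc to the other, by the previous paragraph. Any $r+1$ consecutive arcs in this disc give the band.

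*Step 3: the middle of a band of width $2g+4$ avoids the shallow faces.*

Suppose that a shallow face meets one of the two central strips. Take a barrier through a point of that face in the interior of the strip. The barrier cannot reach the ends of the band, because they avoid the closure of the shallow faces. To leave through either of the other two boundaries, it must meet the curves in $g+1$ different strips. These curves avoid the shallow faces, so the barrier would meet $G$ at least $g+1$ times.

The barrier therefore stays in the interior of the band. This is an open disc in the sphere, and its complement is connected and contains $Z$. So the barrier does not split $Z$, a contradiction.

*Step 4: a very wide band contradicts minimality.*

Put $r=\gamma(2g+4)+3$, and suppose that some side has at least $\gamma r$ gaps. Apply Step 2 to a drawing of $\pi\setminus\{\ell_0\}$. We get disjoint intervals $I,J$ and links $\ell_1,\dots,\ell_r$ of alternating colours that join them in order. No other link of $\pi$ has an end in $I\cup J$.

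By minimality, $\pi\setminus\{\ell_2,\ell_3\}$ has a drawing. No blocks merge when these two links are removed, since $\ell_1$ and $\ell_4$ have different colours. Applying Step 2 to this new drawing gives a band of width $2g+4$ with an end in $I$. Its middle arc runs from $I$ to $J$ between two consecutive remaining links. By Step 3, this arc has a neighbourhood that avoids both the drawing and the shallow faces.

Insert two disjoint curves along this arc, coloured so that the alternation continues. There are now $r$ curves from $I$ to $J$ with the order and colours of $\ell_1,\dots,\ell_r$. Slide their ends to the required corners by a homeomorphism of $\Sigma$ supported in small neighbourhoods of $I$ and $J$. These neighbourhoods contain no points of shallow faces and no other used corners. The result is a drawing of $\pi$, a contradiction.

Each side therefore has fewer than $\gamma r$ gaps, and Step 1 bounds $|\pi|$. ◀

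### 5.4 The refutation

**Proof of Theorem 2.** We may assume that $G$ is connected. If some positive pair has its ends in different components, the Prover wins by repeating task 1 of Lemma 4. Otherwise, join the components by bridges. The instance stays planar and unsatisfiable, since no simple path for a positive pair uses a new bridge. Setting the $be$ and $ps$ atoms of the new edges to false turns a refutation of the new formula into one of the old.

*The terminals.* The Prover obtains that $s$ is red and $t$ is blue. For each positive pair $(a,b)$ he obtains $pc_{ab}<\infty$ and queries the colours of $a$ and $b$. If the colours agree, he records $(a,b)$ as a *demand* of that colour.

Otherwise $a$ is blue and $b$ is red. He walks back from $b$ as in task 3 of Lemma 4, querying colours, until he finds an edge $a'b'$ with $a'$ blue, $b'$ red, and $pc_{aa'}$ and $pc_{b'b}$ finite. He records the blue demand $(a,a')$ and the red demand $(b',b)$.

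Let $Z$ consist of $s$, $t$ and the ends of all demands, so $|Z|\le4k+2$. Fix the sequence of Lemma 10 for this $Z$, and let $X_j$ be the set of vertices of $G$ in $F_j$. Then $X_0=Z$ and $X_N=V$.

*The first pattern.* Consider a demand of colour $c$ with distinct ends, named so that $\delta_c(a,b)<\infty$. Task 3 gives a neighbour $v$ of $a$ with $\delta_c(v,b)<\infty$. Take the edge $av$ and the trivial leg at $a$. At $v$, take the trivial leg if $v=b$, and otherwise a leg $(v,y,b)$ given by task 1. This is an $\emptyset$-certificate with ports at $a$ and $b$.

The Prover adds the vertices of $Z$ to $X$ one at a time, applying Lemma 6 to every certificate. He gets $Z$-certificates for a pattern of at most $2k\cdot2^{|Z|}$ links. In this pattern the ends of each demand are joined by a chain of links of its colour.

This pattern has no drawing in $F_0$. Suppose it had one. The components of the union of its curves and $Z$ partition $Z$ into classes of one colour each, and the two ends of every demand lie in one class. By Lemma 8 the partition is realised by disjoint trees in $G$. Let $S$ be the vertex set of the red trees, so that $s\in S$ and $t\notin S$. Select all directed edges except those leaving $S$. Then $s$ does not reach $t$. Every tree is strongly connected and every edge $(a',b')$ is selected, so all positive constraints hold. This contradicts unsatisfiability.

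*The sweep.* The Prover maintains the following invariant: at stage $j$ he holds $X_j$-certificates for a pattern of at most $\omega$ links that has no drawing in $F_j$. Lemma 12 establishes it at stage 0. The colours at a shared vertex always agree, because he holds all the colour literals at the same time.

If $X_{j+1}=X_j$, he keeps the same pattern, since a drawing in $F_{j+1}$ would be a drawing in $F_j$. Otherwise $X_{j+1}=X_j\cup\{x\}$, and he applies Lemma 6 to each certificate. The new pattern has at most $2\omega$ links. It has no drawing in $F_{j+1}$, since concatenating the curves of each split link at $x$ would draw the old pattern in $F_j$. By Lemma 12 he can keep at most $\omega$ of the new certificates and forget everything else.

At stage $N$ all legs would be trivial. Each link would be an edge of $G$ with both ends in the colour of the link, and these edges would themselves form a drawing in $R$. So the invariant cannot hold at stage $N$, and the Prover wins every play before then.

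*The size.* A state is determined by the demands, the stage $j\le N=O(n)$, a bounded number of certificates, and the bookkeeping of the current routine. This is a bounded number of items with $n^{O(1)}$ possibilities each. There are therefore at most $n^{c_k}$ states. ◀

## 6 Models without Lengths or without Learning

We prove the lower bounds for strengthened models, so that they do not depend on the filtering algorithm for a single source.

▶ **Definition 13.** *Row $i$ consists of the following variables:*

- *$br_{ij}$, which says that $i$ reaches $j$;*
- *$dom_{ijl}$, which says that every path from $i$ to $l$ contains $j$;*
- *$be^i_e$, which says that $e$ is selected and its tail is reachable from $i$.*

*The constraint $\mathit{Row}_i$ holds iff row $i$ has the values defined by the graph $be$. The constraint $\mathit{Rel}$ holds iff $br$ and $dom$ are the reachability and dominator relations of some directed graph on $V$.*

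*The model $M^-$ consists of all $\mathit{Row}_i$, $\mathit{Rel}$, and the unit constraints for the positive and negative pairs. The model $M^+$ is the same, except that row $i$ also includes the variables $pc_{ij}$ and $ps_{ixj}$.*

The variables $be^i_e$ represent the graph variable of the Dreachable constraint for source $i$. Every constraint of the Dreachable model in [14] is implied by a single constraint of $M^-$. Likewise, every constraint of LBRC, and each of its transitivity and dominator implications, is implied by a single constraint of $M^+$. The global constraint *DomReach* is covered to the extent that it is propagated one source at a time and through $\mathit{Rel}$.

### 6.1 Instances

The graph $G_m$ has $n=3m+3$ vertices: $p$, $q$, $a_0,\dots,a_m$, and $u_j,w_j$ for $1\le j\le m$. For each $j$ it contains the cycle $a_{j-1}u_ja_jw_j$ and the path $p\,u_j\,w_j\,q$, with all edges in both directions. It is planar, as we see by placing the cycles in a row with $p$ above and $q$ below. The positive pairs are $(a_0,a_m)$ and $(p,q)$, and the negative pair is $(a_0,q)$.

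The instance is unsatisfiable. The two required paths would have to be disjoint. The first would avoid $p$ and $q$, so it would contain every $a_j$ and at least one of $u_j,w_j$ for every $j$. These vertices separate $p$ from $q$.

For $x\in\{0,1\}^m$, let $H_x$ have the following directed edges for each $j$:

- always, $(p,u_j)$ and $(q,w_j)$;
- if $x_j=0$, also $(a_{j-1},u_j)$, $(u_j,a_j)$ and $(w_j,q)$;
- if $x_j=1$, also $(a_{j-1},w_j)$, $(w_j,a_j)$ and $(u_j,w_j)$.

Let $\alpha_x$ be the assignment that takes $be$ from $H_x$, but computes every row in the graph $H_x+(p,q)$, which has one fictitious edge. It satisfies $\mathit{Rel}$ and the three unit constraints. No edge enters $p$, so it also satisfies $\mathit{Row}_i$ for every $i\ne p$.

The *indicators of $j$* are $dom_{p\,q\,w_j}$ and the variables $be_e$ and $be^p_e$ for $e\in\{(u_j,w_j),(w_j,q)\}$. Each indicator of $j$, as a function of $x$, equals $x_j$ or $1-x_j$ under $\alpha_x$.

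▶ **Lemma 14.** *For every $x$ and all $j\ne j'$, there is a solution $\beta_{x,j,j'}$ of $\mathit{Row}_p$ whose Boolean variables agree with $\alpha_x$ except on indicators of $j$ and $j'$.*

**Proof.** Exactly one edge of the directed path $p\,u_j\,w_j\,q$ is missing from $H_x$. Add it, and do the same for $j'$. Call the resulting graph $B$, and let $\beta_{x,j,j'}$ take its values from $B$. Put $A=H_x+(p,q)$.

In both $A$ and $B$, the vertex $p$ reaches every vertex except $a_0$. So the reachability variables agree, and the edge variables differ only on the two added edges.

For dominators, delete a vertex $y\ne p$ and compare the sets reached from $p$. If $y\neq q$, then $q$ is still reached in both graphs, since $B$ has two internally disjoint paths to it. Every added edge enters $q$ or an out-neighbour of $q$. Both sets therefore equal the set reached from $\{p,q\}$ in $H_x-y$.

If $y=q$, the added edges matter only for an index $l\in\{j,j'\}$ with $x_l=0$. They make $w_l$ reachable, and its only outgoing edge enters $q$. So the only dominator variables that can differ are $dom_{p\,q\,w_j}$ and $dom_{p\,q\,w_{j'}}$. ◀

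### 6.2 Learning without lengths

▶ **Theorem 15.** *For the instance on $G_m$, allow as an initial clause any clause implied by a single constraint of $M^-$. Every resolution refutation uses at least $2^{m-1}$ initial clauses.*

**Proof.** Each of the $2^m$ assignments $\alpha_x$ falsifies some initial clause $C$ of the refutation, and $C$ must be implied by $\mathit{Row}_p$. If $C$ contained no indicator of two distinct indices $j,j'$, then $\beta_{x,j,j'}$ would falsify it too, which is impossible. So $C$ contains indicators of at least $m-1$ indices. It is therefore falsified by at most two of the assignments $\alpha_x$. ◀

### 6.3 Lengths without learning

The experiments with the LBRC variants in [14] branch on the variables $be$. We allow any order of these variables.

▶ **Theorem 16.** *For the instance on $G_m$, every search tree that branches on the variables $be$ and enforces domain consistency on each constraint of $M^+$ has at least $2^{m-2}$ failed leaves.*

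**Proof.** For each $x$, follow the decisions that agree with $H_x$ until a failed leaf is reached. Let $J$ be the set of indices $j$ such that no edge whose presence depends on $x_j$ was decided on this branch. We claim that $|J|\le2$.

Suppose that $|J|\ge3$, and let $Y$ be the set of vectors that agree with $x$ outside $J$. Give each length variable of row $p$ the domain of values it takes in the solutions $\beta_{y,j,j'}$, for $y\in Y$ and distinct $j,j'\in J$. Give every other variable the domain of values it takes in the assignments $\alpha_y$, for $y\in Y$. These domains are nonempty and respect the decisions.

The assignments $\alpha_y$ support all values in every constraint other than $\mathit{Row}_p$. For $\mathit{Row}_p$, the solutions $\beta_{y,j,j'}$ lie within the domains, since indicators of indices in $J$ have both values. They support all values of the length variables by construction. To support the value of a Boolean variable in $\alpha_y$, choose distinct $j,j'\in J$ of which it is not an indicator.

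Propagation thus removes no value of these domains and cannot fail. This proves the claim.

The leaf determines $J$ and all coordinates of $x$ outside $J$. So at most four vectors lead to each leaf. ◀

By Theorem 2 with $k=2$, the LBRC formulas of these same instances have polynomial-size refutations.

## 7 Conclusions and Future Work

The length variables of LBRC have a use beyond expressing length bounds. On symmetric planar graphs with one negative constraint and a fixed number of positive constraints, they guarantee polynomial-size resolution refutations. Within this class, the Dreachable model with learning and LBRC with edge branching but no learning can both need exponentially many steps. This gives theoretical support to the suggestion in [14] that LBRC should be combined with learning and restarts.

Our upper bound is an existence result, and its exponent depends on the constant in Theorem 7. We do not know whether size $f(k)\,n^{O(1)}$ is possible. We also do not know whether a learning solver can achieve polynomial runs while branching only on edges, a kind of restriction that weakens learning in general [7]. Theorem 15 does not cover models with further auxiliary variables, and it would be useful to know whether distances from the constrained sources alone suffice. Finally, our certificates rely on red vertices being closed under successors and blue vertices under predecessors. Several negative constraints create intermediate colours with neither property, so that case needs a new kind of certificate.
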